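# A James theorem on the boundary of the range of a subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $J$ be a proper lower-semicontinuous function on a real Banach space $X$, and call $y\in X^*$ *attained* when $J-y$ has a global minimizer. We show that if the attained tilts form a nonempty norm-open set, then the sublevel sets of $J-y$ are relatively weakly compact for each of them. This gives a description of the weakly lower-semicontinuous "adequate" functions on every Banach space. The result comes from a quantitative theorem that produces attained tilts on the boundary of the set of attained tilts. The same theorem shows that $X$ is reflexive if and only if its set of norm-attaining functionals is both $F_\sigma$ and $G_\delta$ for the norm. We also prove, without separability, that $X$ is reflexive when the norm-attaining functionals contain a nonempty relatively weakly open subset of the dual sphere.

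**Keywords:** Adequate function, range of the subdifferential, James's theorem, weak compactness, Mackey topology, norm-attaining functional.

## 1. Introduction: the setting and the question

Let $X\neq\{0\}$ be a real Banach space, seen as a subspace of $X^{**}$, and let $J:X\to\mathbb R\cup\{+\infty\}$ be proper. The closed unit balls of $X$ and $X^*$ are $B$ and $B^*$. We write $\langle z,y\rangle$ for the pairing of $z\in X^{**}$ with $y\in X^*$, and $\Gamma(X)$ for the proper convex lower-semicontinuous (lsc) functions. Unqualified topological terms refer to the norm. The Mackey topology of $X^*$ is that of uniform convergence on the weakly compact subsets of $X$.

The conjugate $J^*$ is defined on $X^*$, while $J^{**}$ is defined on $X^{**}$ and $\partial J^*$ takes its values there. We set
$$MJ(y)=(\partial J)^{-1}(y)=\operatorname{argmin}(J-y),\qquad \Omega=\operatorname{int}(\operatorname{dom}J^*),\qquad U=\operatorname{int}(\operatorname{dom}MJ)\subset\Omega .$$
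Thus $\operatorname{dom}MJ$, the set of attained tilts, is the range of $\partial J$. The function $J^*$ is continuous on $\Omega$.

Volle and Hiriart-Urruty [VH] call $J$ *adequate* when $\operatorname{dom}MJ=\operatorname{dom}\partial J^*$ is a nonempty open set on which $MJ$ is single-valued. For $X$ reflexive and $J$ weakly lsc, they prove that this is equivalent to essential strict convexity. In their proof, weak compactness comes from reflexivity. We ask:

*Is the openness of $\operatorname{dom}MJ$ already a compactness assumption?*

James's theorem [Ja] has been extended to functions all of whose tilts are attained [OR, SR, Mo]. The strongest local version we know is the following (see also [DO]).

**Theorem A** ([PT, Theorem 3.9], for Banach spaces). *If $\operatorname{dom}MJ$ contains a nonempty Mackey-open set $W$, then the sublevel sets of $J-y$ are relatively weakly compact for all $y\in W$.*

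A norm-open $W$ does not suffice. For $J=\|\cdot\|$ one has $\operatorname{dom}MJ=B^*$ in every space. Likewise, every space can be renormed so that the set $NA(X)$ of norm-attaining functionals has interior points [MW, Example 3.29].

Our main result, Theorem 1, shows that for lsc $J$ such examples always have attained tilts on the boundary of $U$, and it locates these tilts. Three consequences follow.

- For lsc $J$ the answer to the question is yes (Theorem 2). This strengthens Theorem A, and it extends the theorem of [VH] to all Banach spaces (Corollary 1).
- For $J\in\Gamma(X)$, every non-attained tilt in $\Omega$ is a limit of attained tilts that are themselves limits of non-attained ones (Theorem 3).
- In a nonreflexive space, $NA(X)$ is never both $F_\sigma$ and $G_\delta$ (Corollary 4).

An estimate obtained on the way also settles [MW, Conjecture 3.30] (Theorem 4). Jiménez Sevilla and Moreno [JM] had proved that statement under additional hypotheses, such as separability.

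For $y\in\operatorname{dom}J^*$, $z\in X^{**}$ and $\eta>0$, put
$$\delta(z,y)=J^{**}(z)+J^*(y)-\langle z,y\rangle\ \ge 0,\qquad S(y,\eta)=\{x\in X:\delta(x,y)\le\eta\}.$$
The function $\delta(\cdot,y)$ is convex and weak\* lsc, and its zero set is $\partial J^*(y)$. The set $S(y,\eta)$ is closed and convex, and it contains all the $\eta$-minimizers of $J-y$. For $z\in\operatorname{dom}J^{**}$ and $y,y'\in\operatorname{dom}J^*$,
$$\delta(z,y')-\delta(z,y)=J^*(y')-J^*(y)-\langle z,y'-y\rangle. \tag{1}$$

**Proposition 1.** *Let $y\in\Omega$ and $\eta>0$.*

*(a) For $y'$ near $y$, the sets $\{z\in X^{**}:\delta(z,y')\le\eta\}$ are uniformly bounded, and $S(y',\eta/2)\subset S(y,\eta)$.*

*(b) If $\delta(z,y)<\eta$, then $z$ lies in the weak\* closure of $S(y,\eta)$.*

*(c) If $\operatorname{dom}J^{**}\subset X$, then $S(y,\eta)$ is weakly compact.*

*(d) If $J$ is weakly lsc and $MJ(y)=\emptyset$, then $\partial J^*(y)\not\subset X$.*

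PROOF. (a) Choose $a,c>0$ with $|J^*|\le c$ on $y+2aB^*$. Then $\delta(z,y')\ge a\|z\|-2c$ for $y'\in y+aB^*$. The inclusion now follows from (1) and the continuity of $J^*$.

(b) The restriction $G$ of $J^{**}$ to $X$ is convex and $G^*=J^*$. By the Fenchel–Moreau theorem for the pair $(X^{**},X^*)$, $J^{**}$ is the weak\* lsc hull of $G$ (extended by $+\infty$).

(c) The set $\{\delta(\cdot,y)\le\eta\}$ is weak\* compact and contained in $X$.

(d) A minimizing sequence of $J-y$ is bounded, so it has a weak\* cluster point $z\in\partial J^*(y)$. If $z$ were in $X$, it would be a minimizer. □

We shall also use the following fact, obtained by passing to the limit in $J(x_i)-\langle x_i,y_i\rangle\le J(a)-\langle a,y_i\rangle$, $a\in X$.

(∗) *Let $y_i\to y$ and let $x_i\in MJ(y_i)$ be a bounded net. If $J$ is lsc and $x_i\to x$, or if $J$ is weakly lsc and $x_i\to x$ weakly, then $x\in MJ(y)$.*

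## 2. Interior tilts and the distance to $X$

No semicontinuity is needed in this section. For $y\in X^*$, let $d(y)$ be the supremum of those $r\in(0,1]$ such that $y+rB^*\subset\operatorname{dom}MJ$ and $J^*$ is bounded above on $y+rB^*$. Put $d(y)=0$ if there is no such $r$. The function $d$ is 1-Lipschitz, and it is positive exactly on $U$.

Given a sequence $(g_j)$ in $B^*$ and an infinite set $A\subset\mathbb N$, put
$$L(A)=\bigcap_n\overline{\operatorname{co}}^{\,w^*}\{g_j:j\in A,\ j\ge n\}.$$
This is a nonempty subset of $B^*$, and $L(A')\subset L(A)$ when $A'\setminus A$ is finite. For $w\in L(A)$ and $x\in X$, the number $\langle x,w\rangle$ lies between the lower and upper limits of $\langle x,g_j\rangle$ along $A$.

The next lemma is James's argument in local form. Its two steps are due in substance to Pryce [Pr] and Simons [Si]. Arguments of this kind were applied at interior points of $NA(X)$ in [AR, JM].

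**Lemma 1.** *Let $0<2r<d(u)$ and $\varepsilon>0$. Let $(g_j)$ be a sequence in $B^*$ with norm-closed convex hull $C$. There exist $f\in C$ and $w\in L(\mathbb N)$ such that*
$$J^*(u+r(f-w))\le J^*(u)+\varepsilon .$$

PROOF. The function $\Phi(f,w)=J^*(u+r(f-w))$ is bounded and continuous on $B^*\times B^*$.

*Step 1. There is an infinite set $A$ such that, for each $f\in C$, $\Phi(f,\cdot)$ is constant on $L(A)$.*

Write $\varphi_A(f)=\sup_{L(A)}\Phi(f,\cdot)$. Let $(f_m)$ list a countable dense subset of $C$, each element appearing infinitely often, and put $A_0=\mathbb N$. Given $A_{m-1}$, choose $w_m\in L(A_{m-1})$ and $x_m\in\operatorname{dom}J$ with
$$\langle x_m,u+r(f_m-w_m)\rangle-J(x_m)>\varphi_{A_{m-1}}(f_m)-1/m .$$
Then choose an infinite $A_m\subset A_{m-1}$ along which $\langle x_m,g_j\rangle$ converges to a limit not exceeding $\langle x_m,w_m\rangle$.

Let $A$ be infinite, with $A\setminus A_m$ finite for every $m$. For $w\in L(A)$ we have $\langle x_m,w\rangle\le\langle x_m,w_m\rangle$, and hence
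$$\Phi(f_m,w)>\varphi_{A_{m-1}}(f_m)-1/m\ge\varphi_A(f_m)-1/m .$$
This proves the claim for $f$ in the dense subset. It extends to $C$ by continuity.

*Step 2.* Denote the constant value by $\psi(f)$, and let $C_n=\overline{\operatorname{co}}\{g_j:j\in A,\ j\ge n\}$. Put $s_0=0$. Inductively, choose $h_n\in C_n$ such that $p_n=s_{n-1}+2^{1-n}h_n\in C$ satisfies
$$\psi(p_n)\le\inf_{h\in C_n}\psi(s_{n-1}+2^{1-n}h)+4^{-n}\varepsilon,$$
and put $s_n=s_{n-1}+2^{-n}h_n$.

Let $t_n=\sum_{j\ge n}2^{n-1-j}h_j\in C_n$ and $f=t_1$. Then $f=s_{n-1}+2^{1-n}t_n$ and $h_n=2t_n-t_{n+1}$. Therefore
$$\psi(p_n)\le\psi(f)+4^{-n}\varepsilon,\qquad p_n-f=2^{1-n}(t_n-t_{n+1}). \tag{2}$$

Let $w$ be a weak\* cluster point of $(t_n)$, so that $w\in L(A)$, and take $x\in MJ(u+r(f-w))$. The affine function
$$\ell(h)=\langle x,u+r(h-w)\rangle-J(x)$$
satisfies $\ell\le\psi$ on $C$ and $\ell(f)=\psi(f)$. By (2), $\ell(t_n)-\ell(t_{n+1})\le2^{-n-1}\varepsilon$. Summing gives $\psi(f)\le\ell(t_n)+\varepsilon$ for all $n$. Finally, $(\ell(t_n))$ has the cluster value $\ell(w)=\langle x,u\rangle-J(x)\le J^*(u)$. □

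We deduce an error bound. It is a local relative of the quantitative James theorem of [CKS].

**Proposition 2.** *For all $u\in U$ and $z\in X^{**}$,*
$$\delta(z,u)\ge\tfrac12\,d(u)\operatorname{dist}(z,X). \tag{3}$$
*In particular, $\partial J^*(u)\subset X$.*

PROOF. We may assume that $z\in\operatorname{dom}J^{**}\setminus X$. Let $\gamma>\delta(z,u)$, $0<\theta<\operatorname{dist}(z,X)$ and $0<2r<d(u)$. For each finite-dimensional subspace $F\subset X$,
$$\sup\{\langle z,g\rangle:g\in B^*\cap F^\perp\}=\operatorname{dist}(z,F)>\theta. \tag{4}$$
By (4) and Proposition 1(b), we can choose alternately $g_n\in B^*$ and $x_n\in S(u,\gamma)$ such that
$$\langle z,g_n\rangle>\theta,\qquad \langle x_k,g_n\rangle=0\ \ (k<n),\qquad \langle x_n,g_j\rangle>\theta\ \ (j\le n).$$
Let $\varepsilon>0$, and take $f,w$ from Lemma 1. Then $w$ vanishes at every $x_k$. Since $(x_k)$ is bounded, $\liminf_k\langle x_k,f\rangle\ge\theta$. From
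$$J^*(u)+\varepsilon\ge\langle x_k,u+r(f-w)\rangle-J^{**}(x_k)\ge J^*(u)-\gamma+r\langle x_k,f\rangle$$
we get $r\theta\le\gamma+\varepsilon$, and (3) follows. □

## 3. Attained tilts on the boundary

Starting from $u\in U$, we shall move in directions along which a given $z\notin X$ increases while $J^*$ hardly does. The Fenchel inequality bounds the length of such a path, which forces it to the boundary of $U$. We must also make sure that the minimizers converge. The first lemma provides the directions.

**Lemma 2.** *Let $0<t\le d(u)/2$, $0<\theta<\operatorname{dist}(z,X)$ and $\sigma>0$. Let $V$ be a convex Mackey neighborhood of $0$. There exists $g\in B^*\cap V$ with $\langle z,g\rangle>\theta$ and $J^*(u+tg)\le J^*(u)+\sigma$.*

PROOF. By (4), $0$ is in the weak\* closure of the convex set $H_0=\{g\in B^*:\langle z,g\rangle>\theta\}$. By the Mackey–Arens theorem, it is in the Mackey closure of $H_0$, and hence in that of $H=H_0\cap V$. So $H$ is nonempty, and $\inf_{g\in H}\langle x,g\rangle\le0$ for all $x\in X$. As $H\subset B^*$, it follows that
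$$\inf_{g\in H}\langle\zeta,g\rangle\le\operatorname{dist}(\zeta,X)\qquad(\zeta\in X^{**}).$$
Since $J^*$ is continuous at the points of the convex set $u+tH$, Fenchel duality gives
$$\inf_{g\in H}J^*(u+tg)=J^*(u)+\sup_{\zeta\in X^{**}}\Big(t\inf_{g\in H}\langle\zeta,g\rangle-\delta(\zeta,u)\Big).$$
By (3), the supremum is nonpositive. □

The second lemma provides compactness. Its proof follows the pattern of Namioka-type generic continuity theorems (compare [Ch]).

**Lemma 3.** *Let $O\subset U$ be nonempty and open, and let $\varepsilon>0$. There exist $y\in O$, $\eta>0$ and a compact set $K\subset X$ such that $S(y,\eta)\subset K+\varepsilon B$.*

PROOF. Suppose not. Fix a ball $y_1+\rho B^*\subset O$, put $\eta_1=1$, and pick $x_1\in S(y_1,\eta_1)$. Assume that $y_j\in O$, $\eta_j>0$ and $x_j\in S(y_j,\eta_j)$ have been chosen for $j\le k$. Let $K_k=\operatorname{co}\{x_1,\dots,x_k\}$.

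For any $\eta>0$ there is $x\in S(y_k,\eta)$ with $\operatorname{dist}(x,K_k)>\varepsilon$. So some $g$ of norm one satisfies $\langle x-p,g\rangle>\varepsilon/2$ for all $p\in K_k+\frac\varepsilon2B$. Put $y_{k+1}=y_k+(4\eta/\varepsilon)g$ and $\eta_{k+1}=\eta$. By Proposition 1(a), we may take $\eta$ so small that
$$\eta_{k+1}\le\eta_k/2,\qquad\|y_{k+1}-y_k\|\le2^{-k}\rho,\qquad S(y_{k+1},\eta_{k+1})\subset S(y_k,\eta_k).$$
For $p\in K_k+\frac\varepsilon2B$ with $J^{**}(p)<\infty$,
$$\delta(p,y_{k+1})\ge\delta(p,y_{k+1})-\delta(x,y_{k+1})=\delta(p,y_k)-\delta(x,y_k)+\frac{4\eta}\varepsilon\langle x-p,g\rangle>\eta .$$
Thus $S(y_{k+1},\eta_{k+1})$ misses $K_k+\frac\varepsilon2B$. Pick any $x_{k+1}\in S(y_{k+1},\eta_{k+1})$.

The sequence $(y_k)$ converges to some $y\in O$, and $(x_k)$ is bounded. By (1), $\delta(x_k,y)\to0$. A weak\* cluster point $\bar x$ of $(x_k)$ therefore belongs to $\partial J^*(y)$, and so to $X$ by Proposition 2.

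Now $\bar x$ lies in each of the nested closed convex sets $S(y_k,\eta_k)$. Hence $\operatorname{dist}(\bar x,K_k)\ge\varepsilon/2$ for all $k$. But $\bar x\in\overline{\operatorname{co}}\{x_k:k\ge1\}$ by Mazur's theorem, a contradiction. □

Here is the main result.

**Theorem 1.** *Let $J$ be lsc, $u\in U$ and $z\in\operatorname{dom}J^{**}\setminus X$. For every $\varepsilon>0$ and every Mackey neighborhood $W$ of $u$, there exists $v\in W$ such that*
$$v\in\overline U\setminus U,\qquad MJ(v)\neq\emptyset,\qquad\|v-u\|\le\frac{\delta(z,u)}{\operatorname{dist}(z,X)}+\varepsilon. \tag{5}$$

PROOF. Choose a Mackey-continuous seminorm $q\le\|\cdot\|$ and $\rho>0$ such that $\{y:q(y-u)\le\rho\}\subset W$. Fix $0<\theta<\operatorname{dist}(z,X)$ and $0<\alpha\le\rho/2$, and put $\alpha_k=2^{-k-1}\alpha$ for $k\ge0$.

*Construction.* Start with $u_0=u$ and $\eta_0=1$. Given $u_k\in U$ and $\eta_k>0$, choose $x_k\in MJ(u_k)$ and set
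$$t_k=d(u_k)/4,\qquad\sigma_k=\min(\alpha_k,\eta_k/6).$$
Lemma 2 provides $g_k\in B^*$ such that
$$\langle z,g_k\rangle>\theta,\quad q(g_k)\le\sigma_k,\quad|\langle x_k,g_k\rangle|\le\sigma_k,\quad J^*(u_k+2t_kg_k)\le J^*(u_k)+\sigma_k .$$
We move only half as far, to $m_k=u_k+t_kg_k\in U$. Convexity and the inclusion $x_k\in\partial J^*(u_k)$ give $|J^*(m_k)-J^*(u_k)|\le\sigma_k$. Hence, for $x\in X$ with $J^{**}(x)<\infty$,
$$\delta(x,u_k)+\delta(x,u_k+2t_kg_k)-2\delta(x,m_k)=J^*(u_k)+J^*(u_k+2t_kg_k)-2J^*(m_k)\le3\sigma_k\le\eta_k/2 .$$
It follows that $S(m_k,\eta_k/4)\subset S(u_k,\eta_k)$.

Apply Lemma 3 in a small neighborhood of $m_k$, and use Proposition 1(a). We obtain $u_{k+1}\in U$, a number $0<\eta_{k+1}\le\eta_k/8$ and a compact set $K_{k+1}$ such that
$$\|u_{k+1}-m_k\|\le\alpha_k,\qquad J^*(u_{k+1})\le J^*(u_k)+2\alpha_k, \tag{6}$$
$$S(u_{k+1},\eta_{k+1})\subset S(u_k,\eta_k)\cap(K_{k+1}+2^{-k}B). \tag{7}$$

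*The tilts converge to the boundary.* By (6), $J^*(u_n)\le J^*(u)+2\alpha$, and $u_n-u$ differs from $\sum_{k<n}t_kg_k$ by at most $\alpha$ in norm. Then (1) yields
$$0\le\delta(z,u_n)\le\delta(z,u)+(2+\|z\|)\alpha-\theta\sum_{k<n}t_k .$$
So $\sum_kt_k<\infty$, and $(u_k)$ converges to some $v\in\overline U$ with
$$\|v-u\|\le\frac{\delta(z,u)+(2+\|z\|)\alpha}{\theta}+\alpha,\qquad q(v-u)\le2\alpha\le\rho .$$
Thus $v\in W$. The estimate in (5) holds if $\theta$ is close enough to $\operatorname{dist}(z,X)$ and $\alpha$ is small enough. Moreover $d(v)=\lim4t_k=0$, so $v\notin U$.

*The limit is attained.* By (7), $x_j\in K_{k+1}+2^{-k}B$ for all $j>k$. So $(x_j)$ is totally bounded and has a convergent subsequence. By (∗), its limit belongs to $MJ(v)$. □

**Remark 1.** The factor $1$ in front of the quotient in (5) is optimal in every nonreflexive space. For $J=\|\cdot\|$ and $u=0$, necessarily $\|v\|=1$. The quotient is $\|z\|/\operatorname{dist}(z,X)$, which can be made arbitrarily close to $1$ by Riesz's lemma.

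## 4. Open ranges and adequate functions

**Theorem 2.** *Let $J$ be lsc.*

*(i) Suppose that $W\cap\operatorname{dom}MJ$ is nonempty and norm-open for some Mackey-open set $W$, for instance $W=X^*$. Then $\operatorname{dom}J^{**}\subset X$, and the sublevel sets of $J-y$ are relatively weakly compact for every $y\in\Omega$.*

*(ii) If $J$ is weakly lsc and $\operatorname{dom}MJ$ is nonempty and norm-open, then $\operatorname{dom}MJ=\Omega=\operatorname{dom}\partial J^*$.*

PROOF. (i) By hypothesis, $\emptyset\ne W\cap\operatorname{dom}MJ\subset U$. If $\operatorname{dom}J^{**}\not\subset X$, Theorem 1 produces a point of $W\cap\operatorname{dom}MJ$ outside $U$, which is impossible. Proposition 1(c) gives the second assertion.

(ii) By (i) and Proposition 1(d), $\Omega\subset\operatorname{dom}MJ$. The reverse inclusion follows from openness. Clearly $\operatorname{dom}MJ\subset\operatorname{dom}\partial J^*$.

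Conversely, let $z\in\partial J^*(y)$ and fix $u\in\Omega$. For $0<t\le1$, put $y_t=y+t(u-y)\in\Omega$ and take $x_t\in MJ(y_t)$. The monotonicity of $\partial J^*$ gives $\langle x_t,u-y\rangle\ge\langle z,u-y\rangle$. Also $J^*(y_t)\ge J^*(y)+t\langle z,u-y\rangle$. By (1),
$$\delta(x_t,u)=J^*(u)-J^*(y_t)-(1-t)\langle x_t,u-y\rangle\le J^*(u)-J^*(y)-\langle z,u-y\rangle .$$
So the points $x_t$ stay in a weakly compact set. By (∗), any weak cluster point as $t\downarrow0$ belongs to $MJ(y)$. □

Theorem A follows by applying (i) to the lsc hull of $J$, which has the same conjugate and retains all attained tilts.

**Remark 2.** Lower semicontinuity cannot be dropped from Theorem 2(i). On $\ell_1$, let
$$J(x)=\sum_n\big(\sqrt{x_n^2+4^{-n}}-2^{-n}\big)\quad\text{if }\sup_n2^n|x_n|<\infty,$$
and $J(x)=+\infty$ otherwise. Minimizing coordinate by coordinate shows that, for $x\in\operatorname{dom}J$, one has $x\in MJ(y)$ exactly when $y_n=x_n/\sqrt{x_n^2+4^{-n}}$ for all $n$. Hence $\operatorname{dom}MJ$ is the open unit ball of $\ell_\infty$. Yet $\{J\le1\}$ contains the unit vector basis.

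Following [BBC], a function $J\in\Gamma(X)$ is *essentially strictly convex* if it is strictly convex on the convex subsets of $\operatorname{dom}\partial J$ and $MJ$ is locally bounded on its domain. We use the Brøndsted–Rockafellar theorem in the following form [Za, Section 3.1]. For $G\in\Gamma(X)$, the range of $\partial G$ is dense in $\operatorname{dom}G^*$, and each $x\in\operatorname{dom}G$ is a limit of points $x_n\in\operatorname{dom}\partial G$ with $G(x_n)\to G(x)$.

**Corollary 1.** *For a weakly lsc proper function $J$ on any Banach space, the following are equivalent:*

*(i) $\operatorname{dom}MJ$ is nonempty and open, and $MJ$ is single-valued on it;*

*(ii) $J$ is adequate;*

*(iii) $J$ is essentially strictly convex, and for some $y\in X^*$ all sublevel sets of $J-y$ are weakly compact.*

PROOF. Theorem 2 gives (i)⇔(ii), as well as the compactness in (iii).

Assume (ii), and write $MJ(y)=\{m(y)\}$ for $y\in\Omega$. By Proposition 1(a), (c) and (∗), $m$ is locally bounded and norm-to-weak continuous. For small $t>0$,
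$$\langle m(y),g\rangle\le t^{-1}\big(J^*(y+tg)-J^*(y)\big)\le\langle m(y+tg),g\rangle .$$
So $J^*$ is Gâteaux-differentiable on $\Omega$, and $\partial J^*=MJ$ on $X^*$. Consequently $G=J^{**}|_X$ agrees with $J$ on $\operatorname{dom}\partial G$. The Brøndsted–Rockafellar theorem and lower semicontinuity then give $J=G$.

If $J$ were affine on a nontrivial segment of $\operatorname{dom}\partial J$, a subgradient $y$ at the midpoint would put the whole segment in $MJ(y)$. This proves (iii).

Assume (iii). The convex function $J-y$ attains its minimum and has bounded sublevel sets, so $y\in\Omega$. By Proposition 1(b), $\operatorname{dom}J^{**}\subset X$, whence $MJ=\partial J^*$. Each value of $MJ$ is a convex subset of $\operatorname{dom}\partial J$ on which $J$ is affine, so it has at most one point. At a boundary point of $\operatorname{dom}J^*$, a nonempty subdifferential would contain a half-line, by the Hahn–Banach theorem. Hence $\operatorname{dom}MJ=\Omega$, which gives (i). □

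The passage from uniqueness to convexity is known once compactness is available [VH, SR, CHP, RS], and also when the minima are strong [VZ]. The new point in Corollary 1 is that the openness of $\operatorname{dom}MJ$ supplies the compactness.

**Corollary 2.** *If some lsc function $J$ has a nonmeager domain and $\partial J$ has a nonempty open range, then $X$ is reflexive.*

PROOF. By Theorem 2, $\operatorname{dom}J$ is covered by countably many weakly compact sets. One of them must have an interior point. □

In particular, the gradient of a Legendre function $f$ can map $\operatorname{int}(\operatorname{dom}f)$ onto $\operatorname{int}(\operatorname{dom}f^*)$ only in a reflexive space.

**Corollary 3.** *A nonempty norm-open set $D\subset X^*$ is the range of the subdifferential of a weakly lsc proper function if and only if $D$ is convex and Mackey-open.*

PROOF. Let $D=\operatorname{dom}MJ$. By Theorem 2, $D=\Omega$ is convex, and the sets $S(y,\eta)$ are weakly compact for $y\in\Omega$. Moreau's theorem (see [PT, Theorem 1.1]) says that $J^*$ is then finite and Mackey-continuous at each such $y$. So $\Omega$ is the Mackey interior of $\operatorname{dom}J^*$.

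For the converse we argue as in [PT, Lemma 3.5]. After a translation, $0\in D$. Let $p$ be the gauge of $D$. The function equal to $p/(1-p)$ on $D$ and to $+\infty$ elsewhere is convex and Mackey-lsc, so it equals $J^*$ for some $J\in\Gamma(X)$. It is Mackey-continuous on $D$, so it has a subgradient in $X$ at each point of $D$. Thus $\operatorname{dom}MJ=D$. □

## 5. A Bishop–Phelps theorem inside the closure of the non-attained tilts

Put $N=\Omega\setminus\operatorname{dom}MJ$ and $P=\Omega\cap\overline N=\Omega\setminus U$.

**Theorem 3.** *Let $J$ be weakly lsc, and suppose that the attained tilts are dense in $\Omega$. Both assumptions hold for every $J\in\Gamma(X)$. Then $P\cap\operatorname{dom}MJ$ is dense in $P$.*

*Consequently, if $O\subset\Omega$ is open and $O\cap\operatorname{dom}MJ$ is both $F_\sigma$ and $G_\delta$, then every tilt in $O$ is attained.*

PROOF. For $J\in\Gamma(X)$, the density assumption is the Brøndsted–Rockafellar theorem.

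It suffices to approximate a given $y\in N$. By Proposition 1(d), there is $z\in\partial J^*(y)\setminus X$. Take attained tilts $u_n\in\Omega$ with $u_n\to y$. By (1), $\delta(z,u_n)\to0$.

If $u_n\notin U$, put $v_n=u_n$. Otherwise, Theorem 1 gives an attained tilt $v_n\notin U$ with
$$\|v_n-u_n\|\le\frac{\delta(z,u_n)}{\operatorname{dist}(z,X)}+\frac1n .$$
Then $v_n\to y$, and $v_n\in P\cap\operatorname{dom}MJ$ for large $n$.

For the second assertion, $P\cap O$ is completely metrizable, and it is the disjoint union of the two dense $G_\delta$ sets $N\cap O$ and $P\cap O\cap\operatorname{dom}MJ$. By Baire's theorem, it is empty. □

## 6. The case of indicator functions and norm-attaining functionals

**Corollary 4.** *A nonempty bounded closed convex set $C\subset X$ is weakly compact if and only if the set of functionals attaining their supremum on $C$ is both $F_\sigma$ and $G_\delta$. In particular, the following are equivalent:*

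*(i) $X$ is reflexive;*

*(ii) the norm-attaining functionals of norm one form a norm-open subset of the dual sphere;*

*(iii) $NA(X)$ is both $F_\sigma$ and $G_\delta$ for the norm.*

PROOF. Necessity is clear in the first assertion. For sufficiency, let $J$ be the indicator function of $C$, so that $\Omega=X^*$. Theorem 3 gives $\operatorname{dom}MJ=X^*$, and Theorem 2 gives the weak compactness of $C$.

Taking $C=B$ yields (iii)⇒(i), and (i)⇒(ii) is clear. Under (ii), $NA(X)$ is the union of an open set and $\{0\}$, so (iii) holds. □

**Remark 3.** Neither half of (iii) suffices. The set $NA(c_0)$ consists of the finitely supported sequences, so it is $F_\sigma$. For a locally uniformly rotund norm, which every separable space admits, $NA(X)$ is $G_\delta$ (see [DGS]). The closest earlier result we know concerns the weak\* topology: $NA(X)$ is not a weak\*-$G_\delta$ set when $X$ is separable and nonreflexive [DGS].

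We end with an application of Proposition 2 alone. Recall that $X^*$ has the property C\*PCP if each of its nonempty weak\* compact convex subsets has a point of weak\*-to-norm continuity. The dual of an Asplund space has this property. Write $S^*$ for the unit sphere of $X^*$.

**Theorem B** ([JM]). *If $X^*$ has the C\*PCP and $NA(X)$ contains a nonempty relatively weakly open subset of $S^*$, then $X$ is reflexive.*

The hypothesis on $X^*$ can be removed, as conjectured in [MW, Conjecture 3.30].

**Theorem 4.** *Let $X$ be any real Banach space. If $NA(X)$ contains a nonempty relatively weakly open subset of $S^*$, then $X$ is reflexive.*

PROOF. Let $W\subset X^*$ be weakly open, with $\emptyset\ne W\cap S^*\subset NA(X)$. Let $J$ be the indicator function of $B$, so that $J^*$ is the dual norm. Since $NA(X)$ is a cone and $W$ is norm-open, $W\cap S^*\subset U$. By Proposition 2,
$$\partial J^*(y)\subset X\quad\text{for all }y\in W\cap S^*. \tag{8}$$

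Choose $y_1\in W$ with $\|y_1\|<1$. There is a finite-dimensional subspace $F\subset X^{**}$ whose annihilator $Z$ in $X^*$ satisfies $y_1+Z\subset W$. The restriction map $\pi:X^{**}\to Z^*$ is a quotient map with kernel $F$. Since $X+F$ is closed, $\pi(X)$ is closed.

Consider the bounded closed convex set
$$A=\{g\in Z:\|y_1+g\|\le1\}.$$
Suppose that a nonzero $\varphi\in Z^*$ attains its supremum on $A$ at $g$. Then $y=y_1+g$ belongs to $W\cap S^*$. Since $\|y_1\|<1$, the Lagrange multiplier rule shows that $\varphi$ is a positive multiple of a subgradient at $g$ of the function $\|y_1+\cdot\|$ on $Z$. By the Hahn–Banach theorem, this subgradient lies in $\pi(\partial J^*(y))$. Hence $\varphi\in\pi(X)$ by (8).

The Bishop–Phelps theorem now gives $\pi(X)=Z^*$, that is, $X^{**}=X+F$. For each closed separable subspace $Y\subset X$, the quotient $Y^{**}/Y$ embeds in $X^{**}/X$ and is therefore finite-dimensional. So $Y^{**}$ is separable, and so is $Y^*$. Thus $X$ is an Asplund space, and Theorem B completes the proof. □
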